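# Positive-Negative Momentum: Turning Stochastic Gradient Noise into the Optimal PAC-Bayesian Posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie et al. (2021) introduced Positive-Negative Momentum (PNM) with two guarantees. One is convergence under bounded gradients. The other is a smaller PAC-Bayesian bound than Stochastic Gradient Descent (SGD), derived in a continuous-time quadratic model with noise covariance proportional to the Hessian. We strengthen both.

Our main theorem keeps their noise model and removes the quadratic and continuous-time approximations. If the weights are multiplied at each step by an explicit scalar close to one, the last iterate of PNM converges in law to the Gibbs posterior, at a rate arbitrarily close to $T^{-1/4}$. This posterior is PAC-Bayes optimal among all distributions. No noise is injected and no covariance is estimated.

For unmodified PNM on quadratics we find the exact posterior, which corrects the published one. With large momentum it beats every tuning of SGD and Heavy Ball at equal training loss. We also prove nonconvex convergence without bounded gradients, up to the exact learning rate threshold.

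## 1. Introduction

A stochastic optimizer returns a random model. The law of that model, its posterior, is shaped by stochastic gradient noise (SGN). PAC-Bayesian theory scores a posterior by its training loss and its divergence from a prior, and the best trade-off is achieved by the Gibbs posterior (Catoni, 2007).

**Posteriors produced by SGN.** A standard model takes the covariance of SGN to be the Hessian divided by the batch size. On a quadratic loss, SGD and Heavy Ball then have isotropic posteriors in the continuous-time approximation (Mandt et al., 2017). He et al. (2019) derived PAC-Bayesian bounds from this approximation. Gitman et al. (2019), Liu et al. (2021) and Wu (2026) studied discrete-time covariances for methods with one momentum term. The Gibbs posterior has a different shape: it is wide in flat directions and narrow in sharp ones.

**Reaching the Gibbs posterior.** Known methods add something to SGN. Langevin methods inject artificial noise (Welling & Teh, 2011). Preconditioned methods use an estimate of the noise covariance and a quadratic approximation (Ahn et al., 2012; Mandt et al., 2017). The closest idea to ours is due to Chen et al. (2014), who showed that friction proportional to the noise covariance preserves the Gibbs law. Since that covariance is unknown, their method estimates it or dominates it with injected noise.

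Xie et al. (2021) proposed to reshape SGN using only past stochastic gradients. Their Theorem 4 asserts that some choice of the PNM parameter $\beta_0$ improves on the bound of SGD. It concerns a quadratic loss, continuous time, infinite training time and one SGD baseline.

**Contribution.** How good a posterior can be obtained by recombining stochastic gradients? In the noise model of Xie et al., we obtain the best possible one.

- PNM with a scalar weight rescaling converges to the Gibbs posterior at inverse temperature $B(1+2\beta_0)$, where $B$ is the batch size (Theorem 3). The result covers non-quadratic losses and the actual iterates at a finite time. We know of no earlier such guarantee without injected noise or a covariance estimate.
- This limit is optimal among all posteriors. On quadratics its advantage over every tuning of SGD and Heavy Ball can be arbitrarily large (Theorem 4).
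- We compute the exact posterior of unmodified PNM on quadratics and prove an advantage for it too (Theorems 2 and 4).
- We remove bounded gradients from the convergence theorem and find the exact range of learning rates (Theorem 1).

Section 2 describes the algorithms. Sections 3 and 4 treat convergence and generalization, and Section 5 concludes. Appendix A contains the proofs.

## 2. Methodology

**Notation.** The training loss is $f:\mathbb R^n\to\mathbb R$, with Hessian $H(\theta)$, and $N$ is the number of training examples. The stochastic gradient is $g_t=\nabla f(\theta_t)+\xi_t$, where $\xi_t$ has mean zero given the past. The initial point $\theta_0$ is deterministic and momentum starts at zero. For learning rate $\eta$ and momentum parameter $\beta_1\in[0,1)$, put
$$
h=\frac{\eta}{\sqrt{(1+\beta_0)^2+\beta_0^2}},\quad \beta=\beta_1^2,\quad a=1-\beta,\quad q=\frac{1+\beta}{1-\beta},\quad \gamma=\beta_0+\tfrac12,\quad \tau=h\gamma .
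$$

**Conventional Momentum.** Heavy Ball (HB) with $L_2$ coefficient $\mu\ge0$ and $\beta_3>0$ is
$$
m_t=\beta_1m_{t-1}+\beta_3(g_t+\mu\theta_t),\qquad \theta_{t+1}=\theta_t-\eta m_t .
$$
It includes SGD as the case $\beta_1=0$.

**Positive-Negative Momentum.** We study
$$
m_t=\beta m_{t-2}+a(g_t+\mu\theta_t),\qquad
\theta_{t+1}=\omega\theta_t-h\,[(1+\beta_0)m_t-\beta_0m_{t-1}]. \tag{1}
$$
*Plain PNM* means $\mu=0$ and $\omega=1$. This is Algorithm 2 of Xie et al. Their experiments use decoupled weight decay, which corresponds to $\omega<1$. Our main theorem takes $\omega$ slightly above one.

**Basic Idea.** The following explanation is only motivation. The bracket in (1) equals $\frac12(m_t+m_{t-1})+\gamma(m_t-m_{t-1})$. The difference term acts as friction proportional to $H(\theta)$, a mechanism known as Hessian-driven damping (Alvarez et al., 2002; Shi et al., 2022). If the noise covariance is also proportional to $H(\theta)$, this is the friction required by Chen et al. (2014).

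The decay factor $\beta$ adds isotropic friction with no matching noise. The factor $\omega$ cancels it, while the difference between the two momentum terms remains damped. For HB, the same factor would only replace $\beta_1$ by $\omega\beta_1$ and shift $\mu$.

## 3. Convergence Analysis

Let $\Delta_0=f(\theta_0)-\inf f$. Assuming $\|\nabla f\|\le G$ and $h=\min\{1/(2L),C/\sqrt T\}$, Theorem 1 of Xie et al. bounds $\min_{t<T}\mathbb E\|\nabla f(\theta_t)\|^2$ by
$$
\frac{2\Delta_0}{hT}+\frac{CL}{\sqrt T}\Big[\big(\tfrac\beta a+\beta_0\big)^2(G^2+\sigma^2)+\sigma^2\Big]. \tag{2}
$$
Bounded gradients are known to be unnecessary for methods with one momentum term (Liu et al., 2020; Wang & Yurtsever, 2026). Those frameworks do not contain (1). To state our result, define
$$
\phi(\ell)=\frac{\dfrac h2+\dfrac{\tau^2\ell}{q(1-\tau\ell)}}{1+\tau\ell-\dfrac{h\ell}{2q}},\qquad 0<\ell<1/\tau .
$$

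**Theorem 1 (Convergence up to the exact threshold).** Let $f$ be $L$-smooth and bounded below, let $\mathbb E\|\xi_t\|^2\le\sigma^2$, and let $\beta_0\ge0$. If $\tau L<1$, plain PNM satisfies
$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f(\theta_t)\|^2\le\frac{2\Delta_0}{hT}+\frac{L(4+aLh\beta_0^2)}{1-\tau L}\Big(h\sigma^2+\frac{\Delta_0}{aT}\Big). \tag{3}
$$
Conversely, take $f(\theta)=L\theta^2/2$.

- If $\tau L\ge1$, $\sigma=0$ and $\theta_0\ne0$, the left side does not tend to zero.
- If $\tau L<1$ and the noise is i.i.d. with variance $\sigma^2$, it tends to $L\phi(L)\sigma^2\ge\frac14Lh(1+aLh\beta_0^2)\sigma^2$.

Thus the noise term in (3) is tight within a factor $16/(1-\tau L)$. For $h=C/\sqrt T$, the bound is $(2\Delta_0/C+4CL\sigma^2)/\sqrt T+O(1/T)$. Its leading term contains none of $G,\beta_0,\beta_1$.

Since $\tau<\eta/\sqrt2$, every $\eta\le\sqrt2/L$ is admissible. No informative case of (2) is lost: if $hL\le1/2$ and $\tau L\ge1$, then $hL\beta_0^2>1$, so (2) exceeds $G^2$.

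## 4. Generalization Analysis

### 4.1 The posterior analysis

We use the prior $P=\mathcal N(0,\lambda^{-1}I)$ and the noise model of Xie et al.

**Assumption 1.** Given the past, $\xi_t\sim\mathcal N(0,H(\theta_t)/B)$.

We first settle their quadratic setting.

**Theorem 2 (The exact posterior of plain PNM).** Let $f$ be quadratic with minimizer $\theta^\star$ and $0\prec H\preceq LI$. Suppose Assumption 1 holds, $\beta_0\ge0$ and $\tau L<1$. Then $\theta_t$ converges in law to
$$
Q_{\rm pnm}=\mathcal N\big(\theta^\star,\phi(H)/B\big).
$$

**Small learning rates.** As $h\to0$, the covariance is $\frac h{2B}(I+O(h))$. The amplification factor $(1+\beta_0)^2+\beta_0^2$ reported by Xie et al. does not appear. Their calculation treats the update noise as uncorrelated in time, but consecutive updates contain the same momentum term with opposite signs. A generalization advantage therefore needs a different argument.

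**Large momentum.** As $\beta_1\to1$, the covariance tends to
$$
\Big(\frac{2B}hI+\kappa H\Big)^{-1},\qquad \kappa:=B(1+2\beta_0). \tag{4}
$$
This has the shape of a Gibbs covariance. However, the numerator of $\phi$ increases and its denominator lies in $[1,2)$. So plain PNM never gives a flat direction more than twice the variance of a sharper one. The factor $\omega$ removes this limitation.

**Beyond quadratic losses.** We replace the quadratic approximation by a weaker condition.

**Assumption 2.** The loss is twice continuously differentiable and $H^{1/2}$ is Lipschitz. For some $c_0,C_0>0$ and all $\theta$,
$$
c_0e^{-C_0\|\theta\|}I\preceq H(\theta)\preceq LI .
$$

This includes positive definite quadratics and logistic regression with features spanning $\mathbb R^n$. For the latter, recall that a positive semidefinite matrix field with bounded second derivatives has a Lipschitz square root (Stroock & Varadhan, 1979, Theorem 5.2.3).

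Define the Gibbs posterior by $Q_\kappa(d\theta)\propto e^{-\kappa f(\theta)}P(d\theta)$.

**Theorem 3 (PNM reaches the Gibbs posterior).** Suppose Assumptions 1 and 2 hold. Fix $\beta_0>-\frac12$, and put $\kappa=B(1+2\beta_0)$ and $\mu=\lambda/\kappa$. Fix any $h>0$ with $\tau(L+\mu)<1$, and any $\nu\in(0,\frac14)$. Run (1) for $T\ge2$ steps with
$$
a=T^{\nu-1},\qquad \omega=1+\frac a2(1+\tau\mu).
$$
Then there is a constant $C$, independent of $T$, such that every 1-Lipschitz function $\varphi:\mathbb R^n\to[-1,1]$ satisfies
$$
\Big|\mathbb E\varphi(\theta_T)-\int\varphi\,dQ_\kappa\Big|\le C\,T^{-1/4+\nu}.
$$

The learning rate and batch size stay fixed as $T$ grows, and $\beta_0$ sets the temperature. If $f$ is the mean negative log-likelihood, the choice $1+2\beta_0=N/B$ gives the Bayesian posterior.

### 4.2 The PAC-Bayesian bound analysis

**The criterion.** Let $\hat R(Q)=\int f\,dQ$, and let $R(Q)$ be the corresponding population risk. Xie et al. compare posteriors through
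$$
\operatorname{SupGen}(Q)=4\sqrt{\frac{\operatorname{KL}(Q\|P)+\ln(2N/\delta)}N}.
$$
This quantity alone is minimized by ignoring the data, so we compare posteriors at equal training loss.

For $A\succ0$, put
$$
\operatorname{Gap}(A)=\frac n2\ln\frac{\operatorname{Tr}(A)/n}{\det(A)^{1/n}} .
$$
It is positive unless $A$ is a multiple of $I$. Below, $Q_{\rm hb}$ is the stationary law of any stable HB run, with its own learning rate, batch size and momentum.

**Theorem 4 (The optimal generalization bound).** Suppose Assumptions 1 and 2 hold, and consider distributions $Q$ with finite $\operatorname{KL}(Q\|P)$.

(a) Every $Q\ne Q_\kappa$ with $\hat R(Q)\le\hat R(Q_\kappa)$ satisfies
$$
\operatorname{SupGen}(Q_\kappa)<\operatorname{SupGen}(Q).
$$
Moreover, the infimum of $\hat R+\operatorname{SupGen}$ over all $Q$ equals its infimum over the limits $Q_\kappa$ in Theorem 3.

(b) Let $f$ be quadratic. For any $L_2$ coefficient $\mu\ge0$ in HB, the condition $\hat R(Q_{\rm hb})\le\hat R(Q_\kappa)$ implies
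$$
\operatorname{KL}(Q_{\rm hb}\|P)\ge\operatorname{KL}(Q_\kappa\|P)+\operatorname{Gap}(\lambda I+\kappa H).
$$

(c) In the setting of Theorem 2, suppose $h\lambda\le2B$ and let $\varepsilon>0$. If the parameter $\beta_1$ of plain PNM is close enough to one, then every $Q_{\rm hb}$ with $\mu=0$ and $\hat R(Q_{\rm hb})\le\hat R(Q_{\rm pnm})$ satisfies
$$
\operatorname{KL}(Q_{\rm hb}\|P)\ge\operatorname{KL}(Q_{\rm pnm}\|P)+\operatorname{Gap}(I+\tau H)-\varepsilon .
$$

Part (a) combines Theorem 3 with the classical Gibbs variational principle. Part (c) gives the unmodified algorithm an advantage of the kind sought by Xie et al., against all baselines at once.

**How large is the advantage?** If half the eigenvalues of $\lambda I+\kappa H$ equal $p$ and half equal $rp$, the gap in (b) is $\frac n2\ln\frac{1+r}{2\sqrt r}$. It is linear in the dimension and unbounded in $r$.

**Unbounded losses.** The square-root bound certifies risk for bounded losses, whereas neither our losses nor quadratics are bounded. The optimality also holds for a bound valid in this case. For fixed $\kappa$, with probability at least $1-\delta$, all $Q$ satisfy
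$$
R(Q)\le\hat R(Q)+\frac1\kappa\Big[\operatorname{KL}(Q\|P)+\ln\frac1\delta+\ln\mathbb E_{\theta\sim P}\mathbb E_{\rm data}\,e^{\kappa(R(\theta)-f(\theta))}\Big]
$$
(Germain et al., 2016, Theorem 3, after Alquier et al., 2016). When the last term is finite, $Q_\kappa$ is the unique minimizer of the right side, by (12) below.

## 5. Conclusion

The positive-negative pair supplies friction with the same shape as Hessian-aligned gradient noise. With one scalar correction, this turns SGN into the optimal PAC-Bayesian posterior.

Theorem 3 relies on Gaussian noise with covariance $H/B$, which forces convexity. Its constant depends on the loss, the dimension, the initial point and the fixed hyperparameters. The optimality statement concerns the limit posterior, since we prove convergence in bounded-Lipschitz distance rather than in KL divergence. We make no empirical claims about deep networks.

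## A. Proofs

### A.1 Proofs of Theorems 1 and 2

Put $\rho=h\beta_0$, so that $\tau=\rho+h/2$. As in Xie et al., the sequence $x_t=\theta_t+\rho m_{t-1}$ satisfies $x_{t+1}=x_t-hm_t$. Write
$$
\bar m_t=m_{t-1}+m_{t-2},\qquad \mathcal M=\sum_{t<T}\mathbb E\|m_t\|^2,\qquad W=\frac{\Delta_0}h+aT\sigma^2 .
$$

**Lemma 1.** Under the conditions of (3), $(1-\tau L)\mathcal M+\frac\beta{4a}\mathbb E\|\bar m_T\|^2\le W$.

*Proof.* Smoothness gives
$$
h\sum_{t<T}\mathbb E\langle\nabla f(x_t),m_t\rangle\le f(\theta_0)-\mathbb Ef(x_T)+\tfrac12Lh^2\mathcal M. \tag{5}
$$
Since $g_t=m_t+\frac\beta a(m_t-m_{t-2})$,
$$
\langle g_t,m_t\rangle\ge\|m_t\|^2+\tfrac\beta{2a}\big(\|m_t\|^2-\|m_{t-2}\|^2\big).
$$
Also $\mathbb E\langle\xi_t,m_t\rangle\le a\sigma^2$ and $\|\nabla f(x_t)-\nabla f(\theta_t)\|\le L\rho\|m_{t-1}\|$. Hence the sum in (5) is at least
$$
(1-L\rho)\mathcal M+\tfrac\beta{4a}\mathbb E\|\bar m_T\|^2-aT\sigma^2 .
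$$
Substituting this in (5) proves the claim. ∎

**Lemma 2.** Run plain PNM with $\beta_0\ge0$ on $f(\theta)=\ell\theta^2/2$, with i.i.d. noise of variance $\sigma^2$. If $\tau\ell<1$, the recursion is stable and $\mathbb E\theta_t^2\to\sigma^2\phi(\ell)/\ell$. If $\tau\ell\ge1$, $\sigma=0$ and $\theta_0\ne0$, then $T^{-1}\sum_{t<T}\theta_t^2\not\to0$.

*Proof.* Multiplying $\theta,x,h,\rho,\tau$ by $\ell$ reduces the problem to $\ell=1$. Put $k=h/2$. The characteristic polynomial is
$$
p(z)=(z-1)(z^2-\beta)+az\big((h+\rho)z-\rho\big).
$$
If $\tau\ge1$, then $p(-1)=2a(\tau-1)\ge0$, so $p$ has a root in $(-\infty,-1]$. Without noise,
$$
\sum_t\theta_tz^{-t}=\frac{\theta_0z(z^2-\beta)}{p(z)}
$$
has a pole at this root. This is impossible if the averages of $\theta_t^2$ tend to zero.

Now let $\tau<1$. The substitution $z=(1+s)/(1-s)$ turns $p(z)=0$ into
$$
(1-\tau)s^3+(2q-k)s^2+(1+\tau)s+k=0 .
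$$
Since $k\le\tau<1\le q$, the coefficients are positive and $(2q-k)(1+\tau)>k(1-\tau)$. The Routh–Hurwitz criterion gives stability.

In stationarity, let $M=\mathbb Em_t^2$ and $K=\mathbb Em_tm_{t-1}$. From $x_{t+1}=x_t-2km_t$ we get
$$
\mathbb Ex_tm_t=kM,\qquad \mathbb Ex_tm_{t-1}=-kM,\qquad \mathbb Ex_tm_{t-2}=-kM-2kK .
$$
Multiply $m_t-\beta m_{t-2}=a(x_t-\rho m_{t-1}+\xi_t)$ in turn by $m_{t-1}$, by $x_t$ and by $m_t+\beta m_{t-2}$. Taking expectations gives
$$
K=-\tau M,\qquad \mathbb Ex_t^2=kM[q-(q-1)\tau-\rho],\qquad M(1-\tau)[q(1+\tau)-k]=\sigma^2 .
$$
Therefore $\mathbb E\theta_t^2=\mathbb Ex_t^2+2\rho kM+\rho^2M=M[qk(1-\tau)+\tau^2]=\sigma^2\phi(1)$. ∎

*Proof of Theorem 1.* Put $r=h\beta/a$, so that $hg_t=hm_t+r(\bar m_{t+1}-\bar m_t)$. Summation by parts and smoothness give
$$
\sum_{t<T}\mathbb E\langle\nabla f(x_t),\bar m_{t+1}-\bar m_t\rangle\le\mathbb E\langle\nabla f(x_T),\bar m_T\rangle+2Lh\mathcal M .
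$$
Evaluating $f$ at $x_T-r\bar m_T$ shows that
$$
\inf f\le f(x_T)-r\langle\nabla f(x_T),\bar m_T\rangle+\tfrac12Lr^2\|\bar m_T\|^2 .
$$
Combine these inequalities with (5), unbiasedness and Lemma 1:
$$
\sum_{t<T}\mathbb E\langle\nabla f(x_t),\nabla f(\theta_t)\rangle
\le\frac{\Delta_0}h+\frac{Lh}2\mathcal M+2Lr\Big(\mathcal M+\frac\beta{4a}\mathbb E\|\bar m_T\|^2\Big)
\le\frac{\Delta_0}h+\frac{2LhW}{a(1-\tau L)} .
$$
Finally,
$$
\|\nabla f(\theta_t)\|^2\le2\langle\nabla f(x_t),\nabla f(\theta_t)\rangle+L^2\rho^2\|m_{t-1}\|^2 .
$$
Summing and using Lemma 1 once more gives (3). The converse statements follow from Lemma 2, because $q\le2/a$ and the denominator of $\phi$ is at most 2. ∎

*Proof of Theorem 2.* In an eigenbasis of $H$, the coordinates follow independent linear Gaussian recursions. Apply Lemma 2 to each eigenvalue $\ell$, with $\sigma^2=\ell/B$. ∎

### A.2 Proof of Theorem 3

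We construct a reference chain that preserves the Gibbs law exactly and bound its mixing time. We then steer this chain so that it follows PNM at a small cost in KL divergence.

Constants $c,C>0$ do not depend on $T$, and we may assume that $T$ is large. The symbols $x_t$ and $k$ are defined afresh. Put
$$
\epsilon^2=\frac{ha}{2\kappa},\quad \Lambda=(\ln T)^{2/3},\quad U(x)=\kappa f(x)+\frac\lambda2\|x\|^2,\quad S=\kappa(H/B)^{1/2},\quad L_U=\kappa(L+\mu).
$$
Then $e^{C\Lambda}=T^{o(1)}$, while $e^{-c\Lambda^2}$ decays faster than every power of $T$. Both $S$ and $\nabla^2U$ are bounded and Lipschitz, and $\lambda I\preceq\nabla^2U\preceq L_UI$. Since $\kappa=2B\gamma$,
$$
S^2=2\gamma(\nabla^2U-\lambda I). \tag{6}
$$
Write $\bar g_t=\kappa(g_t+\mu\theta_t)=\nabla U(\theta_t)-S(\theta_t)\zeta_t$, where the $\zeta_t$ are independent standard Gaussians.

**The reference chain.** Define
$$
\bar S(x)=S\Big(\frac{\Lambda x}{\max(\Lambda,\|x\|)}\Big),\qquad D(x)=(I-\epsilon^2\bar S(x)^2)^{1/2}.
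$$
By Assumption 2, $\bar S^2\succeq sI$ with $s=ce^{-C\Lambda}$. Let $\Phi_\epsilon$ be the time-$\epsilon$ flow of $\dot x=u$, $\dot u=-\nabla U(x)$. One step of the reference chain is
$$
(x,u)\mapsto\Phi_\epsilon\big(x,\ D(x)u+\epsilon\bar S(x)\zeta\big),\qquad\zeta\sim\mathcal N(0,I). \tag{7}
$$
Both the velocity update and the flow preserve $\pi=Q_\kappa\otimes\mathcal N(0,I)$.

On $L^2(\pi)$, let $\mathcal O$ be the Markov operator of the velocity update, let $\mathcal T\varphi=\varphi\circ\Phi_\epsilon$, and let $\Pi$ average over $u$. The operator $\mathcal T$ is unitary. For fixed $x$, the Hermite polynomials in an eigenbasis of $D(x)$ diagonalize $\mathcal O$, and its eigenvalues are products of those of $D(x)$. Thus $\mathcal O$ is self-adjoint, $\Pi\mathcal O=\Pi$, and
$$
\|\varphi\|_2^2-\|\mathcal O\varphi\|_2^2\ge s\epsilon^2\|(I-\Pi)\varphi\|_2^2 . \tag{8}
$$
Define $t_0>0$ by $(4t_0L_U)^2=\lambda/2$, and put $J=\lceil t_0/\epsilon\rceil$.

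The next lemma adapts the contraction of Hamiltonian Monte Carlo (see Chen & Vempala, 2022). Its last step is a standard passage from contraction to a spectral gap (see Hairer et al., 2014).

**Lemma 3.** For $J\le j\le3J$, the operator $K_j=\Pi(\mathcal O\mathcal T)^j\Pi$ has norm at most $1-c$ on mean-zero functions.

*Proof.* Run two copies of (7) for $j$ steps, from positions $x_0$ and $x_0'$. Use the same Gaussian initial velocity $u_0$ and the same noises. View them as Hamiltonian trajectories of duration $t=j\epsilon\in[t_0,4t_0]$, with velocity jumps at multiples of $\epsilon$. Note that $L_Ut^2\le1/2$. Write $\Delta z=(\Delta x,\Delta u)$ for their difference.

Let $\Xi=1+\|u_0\|+\epsilon\sum_{i<j}\|\zeta_i\|$. By Jensen's inequality, each exponential moment of $\Xi$ is bounded uniformly in $T$. For every $i$, the maximal speed $\bar u$ of the first copy satisfies
$$
\bar u\le C\Xi+t\big(\|\nabla U(x_i)\|+L_Ut\bar u\big).
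$$
Hence $\bar u\le C(\Xi+\|x_i\|)$. The definition of $\bar S$ also gives
$$
\|D(x)-D(x')\|\le\frac{C\epsilon^2\Lambda\|x-x'\|}{\max(\Lambda,\|x\|)} .
$$
So the $i$-th jump of $\Delta u$ is the sum of a term of norm at most $C\epsilon^2\Lambda\Xi\|\Delta z_i\|$ and the martingale increment $\epsilon(\bar S(x_i)-\bar S(x_i'))\zeta_i$.

Since $\epsilon\Lambda\le1$, Gronwall's inequality gives $\sup\|\Delta z\|\le e^{C\Xi}\|\Delta x_0\|$. Let $\mathcal J(r)$ be the sum of the jumps up to time $r$. Applying Doob's inequality to its martingale part yields
$$
\mathbb E\sup_r\|\mathcal J(r)\|\le C(\epsilon\Lambda+\sqrt\epsilon)\|\Delta x_0\| .
$$

For symmetric matrices $\lambda I\preceq A(r)\preceq L_UI$, we have
$$
\Delta x(t)=\Delta x_0-\int_0^t(t-r)A(r)\Delta x(r)\,dr+\int_0^t\mathcal J(r)\,dr .
$$
The same identity at earlier times shows that $\sup_r\|\Delta x(r)-\Delta x_0\|\le L_Ut^2\|\Delta x_0\|+2t\sup\|\mathcal J\|$. Substituting this back gives
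$$
\mathbb E\|\Delta x(t)\|\le\Big(1-\frac{\lambda t^2}2+\frac{L_U^2t^4}2+o(1)\Big)\|\Delta x_0\|\le(1-c)\|\Delta x_0\| .
$$

Thus $K_j$ contracts Lipschitz constants by the factor $1-c$. For mean-zero Lipschitz $\varphi(x)$, it follows that $\|K_j^i\varphi\|_2\le C_\varphi(1-c)^i$ for all $i$.

Moreover, $K_j=\Pi\mathcal T(\mathcal O\mathcal T)^{j-1}\Pi$ is self-adjoint. Indeed, the flip $u\mapsto-u$ conjugates $\mathcal T$ to $\mathcal T^*$, commutes with $\mathcal O$, and is absorbed by $\Pi$. The spectral measure of $\varphi$ is therefore supported in $[-1+c,1-c]$. Lipschitz functions are dense in $L^2(Q_\kappa)$, which proves the lemma. ∎

We next show that the mixing rate is at least proportional to the friction. Cao et al. (2023) prove a related estimate for the diffusion with constant friction.

**Lemma 4.** If the reference chain has density $1+\varphi_i$ with respect to $\pi$ at step $i$, then
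$$
\|\varphi_T\|_2^2\le Ce^{-cs\epsilon^2T}\|\varphi_0\|_2^2 .
$$

*Proof.* We have $\varphi_{i+1}=\mathcal T^*\mathcal O\varphi_i$. Fix $i$, and put
$$
\mathcal D=\|\varphi_i\|_2^2-\|\varphi_{i+3J}\|_2^2,\qquad d^2=\frac{\mathcal D}{Js\epsilon^2}.
$$
By (8), there are indices $i_1\in[i,i+J)$ and $i_2\in[i+2J,i+3J)$ at which $\|(I-\Pi)\varphi\|_2\le d$. Lemma 3 with $j=i_2-i_1$ gives
$$
\|\varphi_{i+3J}\|_2\le\|\varphi_{i_2}\|_2\le\|K_j\varphi_{i_1}\|_2+2d\le(1-c)\|\varphi_i\|_2+2d .
$$
If $d\le c\|\varphi_i\|_2/4$, then $\mathcal D\ge\frac c2\|\varphi_i\|_2^2$. Otherwise $\mathcal D\ge\frac{c^2}{16}Js\epsilon^2\|\varphi_i\|_2^2$. Since $Js\epsilon^2\le1$, the second bound holds in both cases. Iterate over blocks of length $3J$. ∎

**Coordinates for PNM.** Write $b=\beta_1$, $p_t^\pm=m_{t-1}\pm bm_{t-2}$ and $b_\pm=(1+\beta_0)b\mp\beta_0$. Then (1) becomes
$$
p_{t+1}^\pm=\pm bp_t^\pm+\frac a\kappa\bar g_t,\qquad
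\theta_{t+1}=\omega\theta_t-\frac h2b_+p_t^++\frac h2b_-p_t^--(2\gamma+1)\epsilon^2\bar g_t .
$$
Put $\gamma'=b_-/(b+\omega)$ and $\gamma''=2\gamma+1-\gamma'$, and define
$$
w_t=-\frac h2\gamma'p_t^-,\qquad y_t=\theta_t-w_t,\qquad \epsilon v_t=(\omega-1)y_t-\frac h2b_+p_t^+ .
$$
Substitution gives the exact recursions
$$
\begin{aligned}
w_{t+1}&=-bw_t-\gamma'\epsilon^2\bar g_t,\\
y_{t+1}&=y_t+\epsilon v_t-\gamma''\epsilon^2\bar g_t,\\
v_{t+1}&=(b+\omega-1)v_t+\epsilon^{-1}(\omega-1)(1-b)y_t-\epsilon[b_++(\omega-1)\gamma'']\bar g_t .
\end{aligned} \tag{9}
$$
Each of $\omega-1$, $1-b$, $b_+-1$ and $\gamma'-\gamma$ is $O(\epsilon^2)$. Our choice of $\omega$ gives
$$
b+\omega-1=1+\gamma\lambda\epsilon^2+O(\epsilon^4).
$$
Finally, set
$$
x_t=y_t-\gamma\epsilon v_t,\qquad u_t=v_t-\tfrac\epsilon2\nabla U(\theta_t),\qquad z_t=(x_t,u_t).
$$
Let $O_*(r)$ denote a vector of norm at most $Cr(\Lambda+\|\zeta_t\|)^C$, and define
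$$
\Psi(x,u;\chi)=\Big(x+\epsilon u-\tfrac{\epsilon^2}2\nabla U(x)+\epsilon^2\chi,\ \ u-\epsilon\nabla U(x)-\tfrac{\epsilon^2}2\big[\nabla^2U(x)+S(x)^2\big]u+\epsilon\chi\Big).
$$

**Lemma 5.** (i) If $\|(x,u)\|\le\Lambda$ and $\chi=O_*(1)$, then
$$
\Phi_\epsilon(x,D(x)u+\epsilon\chi)=\Psi(x,u;\chi)+O_*(\epsilon^3).
$$

(ii) If $\|z_t\|\le\Lambda+1$ and $\|w_t\|\le\epsilon\Lambda^2$, then $\|\theta_t\|+\|y_t\|+\|v_t\|\le C\Lambda$, $\|\theta_t-x_t\|\le C\epsilon\Lambda^2$, and
$$
z_{t+1}=\Psi\big(z_t;S(\theta_t)\zeta_t\big)+O_*(\epsilon^3).
$$

*Proof.* For (i), use $D(x)=I-\frac{\epsilon^2}2S(x)^2+O(\epsilon^4)$ and expand the flow to second order. The remainder has the stated size because $\nabla^2U$ is bounded and Lipschitz.

The size bounds in (ii) follow from $\theta_t=x_t+\gamma\epsilon v_t+w_t$, the definition of $u_t$, and the linear growth of $\nabla U$. By (9),
$$
v_{t+1}=(1+\gamma\lambda\epsilon^2)v_t-\epsilon\bar g_t+O_*(\epsilon^3),\qquad
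x_{t+1}=x_t+\epsilon v_t-\epsilon^2\bar g_t+O_*(\epsilon^3).
$$
Inserting the definitions of $u_t$ and $\bar g_t$ in the second identity gives the position component. The first identity gives
$$
u_{t+1}=u_t+\gamma\lambda\epsilon^2u_t-\tfrac\epsilon2\big[\nabla U(\theta_t)+\nabla U(\theta_{t+1})\big]+\epsilon S(\theta_t)\zeta_t+O_*(\epsilon^3).
$$
Both $\theta_t$ and $\theta_{t+1}$ equal $x_t+O_*(\epsilon)$. The alternating part cancels in their sum, because $w_t+w_{t+1}=O_*(\epsilon^2)$. Thus
$$
\theta_t+\theta_{t+1}=2x_t+(2\gamma+1)\epsilon u_t+O_*(\epsilon^2).
$$
The bracket therefore equals $2\nabla U(x_t)+(2\gamma+1)\epsilon\nabla^2U(x_t)u_t+O_*(\epsilon^2)$. Identity (6) now gives the velocity component. ∎

*Proof of Theorem 3.* We use a coupling with feedback, in the spirit of Hairer et al. (2011).

**Step 1: the steered chain.** The point $z_0$ is deterministic and bounded uniformly in $T$, and $w_0=0$. Independently of the noise, draw $\tilde z_0$ uniformly from the ball of radius $\epsilon^2$ around $z_0$. Its density with respect to $\pi$ is at most $C\epsilon^{-4n}$.

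Let $\tilde z_t=(\tilde x_t,\tilde u_t)$ follow (7) with noise $\zeta_t+\psi_t$. To define $\psi_t$, write $e_t=z_t-\tilde z_t=(e_t^x,e_t^u)$ and $k=\sqrt{2L_U}$, and set
$$
t_\star=\inf\{t:\ \|\tilde z_t\|>\Lambda\ \text{ or }\ \|e_t\|>1\ \text{ or }\ \|w_t\|>\epsilon\Lambda^2\},
$$
$$
\psi_t=\mathbf 1_{\{t<t_\star\}}\,\bar S(\tilde x_t)^{-1}(k^2e_t^x+2ke_t^u).
$$

**Step 2: the tracking error.** For $t<t_\star$, Lemma 5 gives
$$
e_{t+1}=e_t+\epsilon\big(e_t^u,\ -A_te_t^x-k^2e_t^x-2ke_t^u\big)+\epsilon\big(0,\ [S(\theta_t)-S(\tilde x_t)]\zeta_t\big)+O_*(\epsilon^2\|e_t\|+\epsilon^3).
$$
Here $A_te_t^x=\nabla U(x_t)-\nabla U(\tilde x_t)$, with $\|A_t\|\le L_U$. Also $\|S(\theta_t)-S(\tilde x_t)\|\le C(\|e_t\|+\epsilon\Lambda^2)$.

Put $p=ke^x$, $r=e^u+ke^x$ and $V(e)=\|p\|^2+\|r\|^2$, which is comparable to $\|e\|^2$. In these coordinates the drift is $(k(r-p),\,-kr-A_tp/k)$. Its inner product with $(p,r)$ is at most $-kV/4$. The explicit noise term has conditional mean zero. Hence, for $t<t_\star$,
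$$
\mathbb E[V(e_{t+1})\mid\text{past}]\le\big(1-\tfrac{k\epsilon}2\big)V(e_t)+C\Lambda^C\big(\epsilon^2\|e_t\|^2+\epsilon^4\big)\le(1-c\epsilon)V(e_t)+C\Lambda^C\epsilon^4 .
$$
Since $\|e_0\|\le\epsilon^2$, iteration gives
$$
\mathbb E\big[\|e_t\|^2\mathbf 1_{\{t\le t_\star\}}\big]\le T^{o(1)}\epsilon^3\quad\text{for all }t. \tag{10}
$$

**Step 3: the cost of steering.** Given $\tilde z_0$ and the earlier shifted noises, the earlier unshifted noises can be recovered recursively. So $\zeta_t+\psi_t$ is conditionally $\mathcal N(\psi_t,I)$.

Compare the path $(\tilde z_t)_{t\le T}$ with the reference chain started from the same law. By the chain rule, data processing and (10), their KL divergence is at most
$$
\tfrac12\sum_{t<T}\mathbb E\|\psi_t\|^2\le s^{-1}T^{1+o(1)}\epsilon^3=T^{1+o(1)}\epsilon^3 .
$$
By Pinsker's inequality, their total variation distance is at most
$$
\delta_T:=\big(T^{1+o(1)}\epsilon^3\big)^{1/2}=T^{-1/4+3\nu/4+o(1)}. \tag{11}
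$$

**Step 4: stopping is unlikely.** The density of the reference chain stays below $C\epsilon^{-4n}$, and $\pi$ has Gaussian tails. So the first stopping condition occurs by time $T$ with probability at most $\delta_T+CT\epsilon^{-4n}e^{-c\Lambda^2}$. By (10) and a union bound, the second causes stopping by time $T$ with probability at most $T^{1+o(1)}\epsilon^3$.

For the third, let $Y_t=\sum_{j<t}(-b)^{t-1-j}S(\theta_j)\zeta_j$. Each coordinate is a sum of conditionally centered Gaussian increments with total variance at most $C/\epsilon^2$. Thus, outside an event of probability $CTe^{-c\Lambda^2}$,
$$
\|Y_t\|\le\Lambda/\epsilon\quad\text{and}\quad\|\zeta_t\|\le\Lambda\qquad\text{for all }t\le T .
$$
Assume these bounds. By (9), the variable $\bar w_t=w_t+\frac{\gamma'\epsilon^2}{1+b}\nabla U(y_t)$ satisfies
$$
\bar w_{t+1}=-b\bar w_t+\gamma'\epsilon^2\Big[S(\theta_t)\zeta_t-\big(\nabla U(\theta_t)-\nabla U(y_t)\big)+\frac{\nabla U(y_{t+1})-\nabla U(y_t)}{1+b}\Big].
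$$
For $t<\min(t_\star,T)$, Lemma 5 and (9) give $\|y_t\|\le C\Lambda$ and $\|y_{t+1}-y_t\|\le C\epsilon\Lambda$. Let $w_{\max}=\max_{t\le\min(t_\star,T)}\|w_t\|$. Unrolling the recursion gives
$$
w_{\max}\le C\epsilon\Lambda+\frac{\gamma'\epsilon^2L_U}{1-b}\,w_{\max}.
$$
The last coefficient tends to $\tau(L+\mu)<1$. So $w_{\max}\le C\epsilon\Lambda<\epsilon\Lambda^2$, and the third condition does not cause stopping. Altogether, $\Pr(t_\star\le T)\le C\delta_T$.

**Step 5: conclusion.** Let $\varphi$ be as in the theorem. By Step 4, Lemma 5 and (10),
$$
|\mathbb E\varphi(\theta_T)-\mathbb E\varphi(\tilde x_T)|\le C\delta_T+T^{o(1)}\epsilon .
$$
By (11) and Lemma 4,
$$
\Big|\mathbb E\varphi(\tilde x_T)-\int\varphi\,dQ_\kappa\Big|\le2\delta_T+C\epsilon^{-4n}e^{-cs\epsilon^2T}.
$$
Since $s\epsilon^2T=T^{\nu-o(1)}$, the last term decays faster than every power of $T$. The total is at most $CT^{-1/4+\nu}$. ∎

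### A.3 Proof of Theorem 4

**Lemma 6.** Let $f$ be quadratic with Hessian eigenvalues $\ell_1\le\dots\le\ell_n$. Then $Q_{\rm hb}$ is Gaussian, with covariance diagonal in the same basis and variances $s_1\le\dots\le s_n$. If $Q'$ is any Gaussian with precision $A=c_1I+c_2H$, where $c_1,c_2>0$, then
$$
\operatorname{KL}(Q_{\rm hb}\|Q')\ge\operatorname{Gap}(A).
$$

*Proof.* Use the hyperparameters of the HB run, and put $\alpha=\eta\beta_3$. Each centered coordinate is an autoregression with coefficients $1+\beta_1-\alpha(\ell_i+\mu)$ and $-\beta_1$, and innovation variance $\alpha^2\ell_i/B$. The Yule–Walker equations give
$$
s_i=\frac{\alpha(1+\beta_1)}{B(1-\beta_1)}\cdot\frac{\ell_i}{\ell_i+\mu}\cdot\frac1{2(1+\beta_1)-\alpha(\ell_i+\mu)} .
$$
This is nondecreasing in $\ell_i$ on the stable range.

Let $p_i=c_1+c_2\ell_i$, and let bars denote arithmetic means. Chebyshev's sum inequality gives $\sum p_is_i\ge n\bar p\bar s$, and concavity gives $\sum\ln s_i\le n\ln\bar s$. Dropping the nonnegative contribution of the means,
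$$
\operatorname{KL}(Q_{\rm hb}\|Q')\ge\frac12\sum_i\big(p_is_i-1-\ln(p_is_i)\big)\ge\frac n2\big(\bar p\bar s-1-\ln(\bar p\bar s)\big)+\operatorname{Gap}(A).
$$
The first term on the right is nonnegative. ∎

*Proof of Theorem 4.* The definition of $Q_\kappa$ gives
$$
\kappa\hat R(Q)+\operatorname{KL}(Q\|P)=\kappa\hat R(Q_\kappa)+\operatorname{KL}(Q_\kappa\|P)+\operatorname{KL}(Q\|Q_\kappa). \tag{12}
$$
This proves the first claim of (a). For the second, write
$$
\operatorname{SupGen}(Q)=\min_{\kappa>0}\Big[\frac{\operatorname{KL}(Q\|P)+\ln(2N/\delta)}\kappa+\frac{4\kappa}N\Big],
$$
and apply (12) at the minimizing $\kappa$. Every $\kappa>0$ occurs in Theorem 3, with $\beta_0=(\kappa/B-1)/2$ and a small enough $h$.

For quadratic $f$, the law $Q_\kappa$ is Gaussian with precision $\lambda I+\kappa H$. So (b) follows from (12) and Lemma 6.

For (c), put $\lambda'=2B/h\ge\lambda$. Let $Q'$ be the Gaussian with mean $\theta^\star$ and covariance (4). Its precision is $\lambda'(I+\tau H)$, and $Q_{\rm hb}$ has the same mean. Put $d_i=s_i-(\lambda'+\kappa\ell_i)^{-1}$. The Gaussian KL formula gives
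$$
\operatorname{KL}(Q_{\rm hb}\|P)-\operatorname{KL}(Q'\|P)=\operatorname{KL}(Q_{\rm hb}\|Q')-\frac12\sum_i(\lambda'-\lambda+\kappa\ell_i)d_i .
$$
The $d_i$ are nondecreasing, so Chebyshev's sum inequality gives
$$
\bar\ell\sum_id_i\le\sum_i\ell_id_i=2\big[\hat R(Q_{\rm hb})-\hat R(Q')\big].
$$
With $\kappa'=\kappa+(\lambda'-\lambda)/\bar\ell$, Lemma 6 therefore yields
$$
\operatorname{KL}(Q_{\rm hb}\|P)+\kappa'\hat R(Q_{\rm hb})\ge\operatorname{KL}(Q'\|P)+\kappa'\hat R(Q')+\operatorname{Gap}(I+\tau H).
$$
Neither $\kappa'$ nor the right side depends on the HB run. By (4), replacing $Q'$ with $Q_{\rm pnm}$ changes the right side by at most $\varepsilon$ once $\beta_1$ is close enough to one. The condition $\hat R(Q_{\rm hb})\le\hat R(Q_{\rm pnm})$ then gives (c). ∎
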